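# Designing Calibration-Free Rating Systems: The Cost of Not Knowing How Buyers Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Platforms rank sellers by attaching a score to each level of a rating scale and averaging. Choosing the scores well requires knowing how buyers rate sellers of each quality. That behavior is hard to measure, differs across markets, and drifts as ratings inflate. We ask how quickly a platform can learn the ranking when it knows only the *order* of the levels.

First, we show that this ignorance costs a constant factor, whatever the number of levels. For equally matched sellers, a simple rule with no parameters attains, to leading order, one quarter of the large deviations rate of the best calibrated average. Under monotone likelihood ratios it attains one half of the rate of the best fully informed procedure. Both constants are optimal, and a second rule attains one half for every such pair of sellers, with no error term. The first rule also has finite-sample guarantees when rating behavior changes between cohorts of buyers.

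Second, we show that no reputation score has a comparable guarantee. On a scale with $K$ levels, any score computed from a seller's own ratings can be held to a fraction $1/(K-1)^2$ of the calibrated rate. This bound is tight within a factor of two.

## 1 Introduction

Online markets depend on ratings to tell good sellers from bad ones. Garg and Johari (2018) showed in a field experiment that the wording of a rating scale changes buyer behavior substantially. They also proposed a way to judge a design: the exponential rate at which the ranking by average score approaches the true ranking.

Their method has a demanding input. To choose the scores, the platform needs the distribution of ratings received by sellers of each quality. We call this knowledge *calibration*. It calls for an outside measure of quality, which is what the rating system was meant to supply. It must also be renewed for each wording, language and shift in norms. Garg and Johari identify rater heterogeneity, international markets, changes of system and long-run inflation as remaining challenges.

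This paper determines how much calibration is worth. We make three contributions.

**The cost of missing calibration.** We give a rule that compares two sellers through two isotonic regressions. Under the assumptions of Garg and Johari with uniform matching, it retains one quarter of the best rate attainable by averaging, even when the scores are tuned separately for each pair of sellers. Under monotone likelihood ratios it retains one half, and there the tuned average is optimal among all procedures. These constants are exact in the limit of closely matched sellers, and no rule improves either one. We also prove that one half is attainable at every separation. In terms of error exponents, doubling the number of ratings then replaces complete knowledge of buyer behavior.

**Robustness to heterogeneity and inflation.** The statistic behind the rule can be added across cohorts, such as countries, months or versions of the feedback form. Its guarantee adds up in the same way. We assume no relationship between the cohorts, except that they agree about which seller is better.

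**A limit on reputation scores.** Suppose the platform reduces each seller's record to one number, by any formula. We show that its guarantee must deteriorate as levels are added. For an average with fixed scores, the guarantee is already zero with three levels. To obtain a constant, a platform has to compare sellers' records with each other.

Section 2 reviews earlier work. Section 3 sets out the model and the main theorem, and Section 4 presents the rules. Section 5 discusses limitations. Proofs are in the Appendix.

## 2 Related literature

### 2.1 Design and aggregation of ratings

We use the model of Garg and Johari (2018), whose rate calculation builds on Glynn and Juneja (2004). Garg and Johari (2019) and Shan, Sun and Wang (2026) optimize binary scales whose response curves the designer knows. The latter paper lists better aggregation as an open question. A single binary scale leaves no scores to choose, so our problem begins at three levels.

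Filippas, Horton and Golden (2018) document drift in rating norms. Wang and Shah (2019) and Raban (2024) study raters with unknown personal scales. They do not compare error exponents with those of a calibrated platform.

### 2.2 Scores for ordered categories

Abelson and Tukey (1963) and Gastwirth (1985) choose a linear statistic to maximize its worst-case local efficiency. Our bounds for reputation scores use the same local geometry, together with a cycle argument that covers arbitrary nonlinear scores.

The statistics in our first rule are classical order-restricted likelihood ratios (Ayer et al., 1955; Robertson and Wright, 1981; Dykstra, Kochar and Robertson, 1995). That literature concerns estimation and the null distributions of tests. Our contribution is the guarantee on the error exponent and its optimality.

### 2.3 Universal hypothesis testing

The closest methodological work is Feder and Merhav (2002). They ask what fraction of the informed error exponent a single test can guarantee, and characterize it through a variational problem. Our criterion and the form of the rule in Section 4.2 follow their idea. To our knowledge, the fraction has not been determined for ordered distributions, nor shown to stay positive as the number of levels grows.

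For testing whether two distributions *differ* at a fixed significance level, the exponent $-2\log\sum_y\sqrt{P_yQ_y}$ is attainable without knowing them (Grootveld, Chen and Gandikota, 2026; Ramdas, 2026). We show that, under likelihood ratio order, exactly half of it can be guaranteed for deciding which is *better*.

## 3 A framework to compare ranking rules

### 3.1 Model

**Sellers and time.** There are finitely many sellers, with totally ordered quality types. By time $k$, a seller with match rate $g>0$ has $\lfloor kg\rfloor$ ratings. Unless stated otherwise $g=1$ for all sellers, as in the application of Garg and Johari (2018).

**Ratings.** Ratings are independent and lie in $\{1,\dots,K\}$, with $K\ge3$. Their distribution depends on the seller's type. Write $P$ for the distribution of the better of two sellers, $Q$ for that of the worse, and $\bar P_y=\sum_{z\ge y}P_z$. We say that $P$ *dominates* $Q$ if $\bar P_y\ge\bar Q_y$ for all $y$. We consider two classes of pairs.

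- $\mathcal S$ contains the pairs with full support and $\bar P_y>\bar Q_y$ for $y=2,\dots,K$. This is the assumption of Garg and Johari.
- $\mathcal L$ contains the pairs in $\mathcal S$ for which $P_y/Q_y$ is nondecreasing. Here a higher rating is never worse news about quality.

**Rules.** A *comparison rule* sees two records and names a winner or declares a tie. It may randomize and depend on $k$. It treats the two sellers symmetrically and does not know $P$ or $Q$.

A *reputation score* is a comparison rule that applies one real-valued function to each record separately and prefers the larger value. A *fixed average* is the reputation score that averages $\phi(y)$ over the record, for a fixed nondecreasing $\phi$.

**Platform objective.** The learning rate of a rule is
$$
r(P,Q)=\liminf_{k\to\infty}-\frac1k\log\Pr(\text{the better seller does not win at time }k).
$$
To rank a market, order the sellers by their numbers of wins. If every pair of different types is decided correctly, this ranking is correct. Hence the expected Kendall's $\tau$ error decays at least at the smallest pairwise rate.

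### 3.2 Quantifying the cost of missing calibration

For sellers with match rates $g$ and $g'$, Garg and Johari (2018) show that averaging $\phi$ has rate $\inf_a\{gI(a|P)+g'I(a|Q)\}$. Here $I$ is the Cramér rate function of the score of one rating. By Fenchel duality, the supremum of this rate over nondecreasing $\phi$ is
$$
r^*(P,Q)=\sup_{\psi\text{ nondecreasing}}\Big\{-g\log\mathbb E_Pe^{-\psi/g}-g'\log\mathbb E_Qe^{\psi/g'}\Big\}.\tag{1}
$$
This is our benchmark. It allows different scores for each pair, so its minimum over pairs is at least the optimal rate in their framework.

When $g=g'=1$, we have $r^*=-2\log A$, where
$$
A(P,Q)=\inf_{f>0\text{ nondecreasing}}\tfrac12\big(\mathbb E_Pf^{-1}+\mathbb E_Qf\big).\tag{2}
$$
To see this, put $f=e^\psi$ and optimize over multiples of $f$. Always $A\ge\sum_y\sqrt{P_yQ_y}$. If $P/Q$ is nondecreasing, then $f=\sqrt{P/Q}$ gives equality. In that case $r^*$ is the Chernoff information between $P\otimes Q$ and $Q\otimes P$. So on $\mathcal L$ no procedure beats $r^*$, even one that is told both distributions and need only assign them to the sellers.

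A market's rate is set by its hardest pair. We therefore define the *efficiency* of a rule on a class $\mathcal C$ as
$$
\lim_{\varepsilon\downarrow0}\ \inf\Big\{\frac{r(P,Q)}{r^*(P,Q)}:(P,Q)\in\mathcal C,\ r^*(P,Q)\le\varepsilon\Big\}.
$$
An upper bound on efficiency also bounds any guarantee that holds for all pairs.

**Theorem 1.** *For every $K\ge3$, the best attainable efficiencies are as follows.*

| Type of rule | On $\mathcal S$ | On $\mathcal L$ |
|---|---|---|
| Fixed average | $0$ | $0$ |
| Any reputation score | between $\frac1{2(K-1)^2}$ and $\frac1{(K-1)^2}$ | at most $\frac1{K-1}$ |
| Any comparison rule | $\frac14$ | $\frac12$ |

*A single rule attains both entries of the last row.*

For reputation scores, the obstruction is transitivity. We construct a cycle of $K-1$ rating distributions such that an efficient rule must prefer each to its predecessor. A comparison rule can follow a cycle of length three or more, but a score cannot.

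## 4 Ranking without calibration

### 4.1 The isotonic rule

Suppose seller 1 has $n$ ratings, of which $n_y$ are at level $y$. Define $n'$ and $n'_y$ likewise for seller 2, and put $\pi=n/(n+n')$ and $\bar\pi=1-\pi$. Pool the ratings and try to predict, from its level, which seller received each one. If $\tau_y\in[0,1]$ is the predicted share of seller 1 at level $y$, the gain in log-likelihood is
$$
\ell(\tau)=\sum_y\Big(n_y\log\frac{\tau_y}{\pi}+n'_y\log\frac{1-\tau_y}{\bar\pi}\Big),\qquad 0\log0=0 .
$$
Let $J_+$ be the maximum of $\ell$ over nondecreasing $\tau$, and $J_-$ its maximum over nonincreasing $\tau$. Each maximizer splits the levels into consecutive blocks and equals seller 1's observed share on each block (Ayer et al., 1955). Pooling adjacent violators finds it in $O(K)$ operations.

The *isotonic rule* prefers seller 1 if $J_+>J_-$ and seller 2 if $J_->J_+$. When ratings are divided into cohorts, it computes $J_+-J_-$ within each cohort and uses the sign of the sum.

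**Theorem 2.** *In cohort $c=1,\dots,C$, let the sellers receive $n^c\ge1$ and $n'^c\ge1$ ratings from full-support distributions $P^c$ and $Q^c$, where $P^c$ dominates $Q^c$. Put $\pi^c=n^c/(n^c+n'^c)$ and*
$$
B=-\sum_c(n^c+n'^c)\log\Big(1-2\pi^c(1-\pi^c)\big(1-A(P^c,Q^c)\big)\Big).
$$
*Let $x=B$ if every ratio $P^c/Q^c$ is nondecreasing, and $x=B/2$ otherwise. Let $\kappa=2C(K-1)$. If $x>\kappa$, then under the isotonic rule*
$$
\Pr(\text{seller 1 does not win})\le(ex/\kappa)^\kappa e^{-x}.
$$

With one cohort and $k$ ratings each, $B=-2k\log\frac{1+A}2$. Since $\log\cosh t\le t^2/2$, we obtain
$$
\begin{aligned}
r&\ \ge\ -\log\frac{1+e^{-r^*/2}}2\ \ge\ \frac{r^*}4-\frac{(r^*)^2}{32}&&\text{on }\mathcal S,\\
r&\ \ge\ -2\log\frac{1+e^{-r^*/2}}2\ \ge\ \frac{r^*}2-\frac{(r^*)^2}{16}&&\text{on }\mathcal L.
\end{aligned}\tag{3}
$$

With many cohorts and equal counts in each, the same fractions apply to $\sum_c n^c r^*(P^c,Q^c)$. This sum is the exponent of a platform that recalibrates perfectly in every cohort. If $B$ grows linearly in $k$, the prefactor is $e^{o(k)}$ whenever $CK=o(k)$. Rating norms may therefore change completely from one cohort to the next, and the number of cohorts may grow almost linearly in time.

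### 4.2 One half at every separation

The bounds in (3) lose strength when sellers are far apart. On $\mathcal L$ this loss can be removed. Write $D$ for Kullback–Leibler divergence. For distributions $\mu,\nu$ on the levels, write $\mu\succ\nu$ if
$$
D(\mu\|P)+D(\nu\|Q)<\tfrac12r^*(P,Q)\quad\text{for some }(P,Q)\in\mathcal L .
$$

**Theorem 3.** *There are no distributions $\mu,\nu$ with both $\mu\succ\nu$ and $\nu\succ\mu$. Applying $\succ$ to the sellers' empirical distributions therefore defines a comparison rule, and this rule satisfies*
$$
r(P,Q)\ \ge\ \tfrac12r^*(P,Q)=-\log\sum_y\sqrt{P_yQ_y}\qquad\text{for every }(P,Q)\in\mathcal L .
$$

By Theorem 1, the constant is the best possible for each $K\ge3$. The proof reduces any counterexample to one on three levels and then rules out that case.

### 4.3 Unequal match rates

Now let the match rates be $g$ and $g'$. We allow either seller to be the better one, so that counts alone do not reveal quality.

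**Proposition 4.** *On $\mathcal L$ the isotonic rule has rate at least $\min(g,g')\big(1-e^{-r^*/(g+g')}\big)$, and on $\mathcal S$ at least half of this. Its efficiency on $\mathcal L$ is therefore at least $\min(g,g')/(g+g')$. No comparison rule has higher efficiency on $\mathcal L$.*

### 4.4 Application to the online labor market

Garg and Johari report optimized rates between $0.009$ and $0.027$ for their six-level scales. The first bound in each line of (3) is increasing in $r^*$. For a market in $\mathcal S$ with such a rate, the isotonic rule thus retains more than $24.9\%$ of it with no quality data. For a market in $\mathcal L$ it retains more than $49.8\%$. With six levels, no reputation score can guarantee more than $4\%$ and $20\%$, respectively.

These are worst-case statements. In their data, equally spaced scores come fairly close to optimized ones, and we do not claim that the isotonic rule would do better there. The first row of Theorem 1 shows that this closeness does not follow from the model's assumptions.

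## 5 Conclusion and discussion

The order of the levels is enough to learn a ranking within a constant factor of the calibrated speed. The constant does not depend on how fine the scale is, and it survives changes in how buyers use the scale. It is unavailable to a platform that summarizes each seller separately.

### 5.1 Challenges and limitations

**Large markets.** Our impossibility results are worst-case bounds for rules with no outside knowledge of rating behavior. If many sellers share the same stationary distributions, a platform may estimate them by pooling and do better.

**Cohorts.** Two sellers are compared only within cohorts that rated both. We also take matching to be independent of past ratings.

### 5.2 Future work

On $\mathcal S$ we prove the constant $1/4$ only to leading order in $r^*$. Whether it holds at every separation is open. So are the exact efficiencies of reputation scores on both classes.

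## Appendix A: Proofs

### A.1 Two standard lemmas

**Lemma 1.** *Let $T=\sum_{i=1}^{2C}n_iD(\mu_i\|P_i)$, where the $\mu_i$ are empirical distributions of independent samples of sizes $n_i$ from $P_i$. Then $\Pr(T\ge x)\le(ex/\kappa)^\kappa e^{-x}$ for $x>\kappa=2C(K-1)$.*

**Proof.** Agrawal (2020, Theorem I.3) proves that $\mathbb E\exp(tn_iD(\mu_i\|P_i))\le(1-t)^{-(K-1)}$ for $0\le t<1$. Apply Markov's inequality with $t=1-\kappa/x$. $\square$

**Lemma 2.** *Suppose a rule has $r(P,Q)>gD(\mu\|P)+g'D(\nu\|Q)$. If the two records are drawn from $\mu$ and $\nu$ instead of $P$ and $Q$, then the first seller wins with probability tending to one.*

In this situation we say that $\mu$ *beats* $\nu$.

**Proof.** Let $d$ be the right side of the hypothesis, and $F$ the event that the first seller does not win. Under $(\mu,\nu)$, the log-likelihood ratio against $(P,Q)$, divided by $k$, converges in probability to $d$. So for each $\eta>0$,
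$$\Pr\nolimits_{\mu,\nu}(F)\le e^{k(d+\eta)}\Pr\nolimits_{P,Q}(F)+o(1).$$
Take $\eta<r-d$. $\square$

### A.2 Proof of Theorem 2

Fix one cohort. Let $\mu,\nu$ be the empirical distributions, and put
$$N=n+n',\qquad m=\pi\mu+\bar\pi\nu,\qquad T=nD(\mu\|P)+n'D(\nu\|Q).$$
Let $B$ be this cohort's term in the theorem, and $J$ the unconstrained maximum of $\ell$. Sums weighted by $m$ run over its support.

**Lemma 3.** $J_++J_-\le J$.

**Proof.** Let $\tau$ and $\sigma$ attain $J_+$ and $J_-$. Since $\tau$ consists of block averages, $\sum m_y\tau_y=\pi$. Define
$$
Z_y=\frac{\tau_y\sigma_y}{\pi}+\frac{(1-\tau_y)(1-\sigma_y)}{\bar\pi}=1+\frac{(\tau_y-\pi)(\sigma_y-\pi)}{\pi\bar\pi}.
$$
Because $\ell(\tau)$ and $\ell(\sigma)$ are finite, $Z>0$ on the support of $m$. As $\tau$ and $\sigma$ are oppositely ordered, Chebyshev's sum inequality gives $\sum m_yZ_y\le1$. By Jensen's inequality,
$$
J\ge\ell\Big(\frac{\tau\sigma}{\pi Z}\Big)=J_++J_--N\sum m_y\log Z_y\ge J_++J_-.\qquad\square
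$$

**Lemma 4.** *If $P/Q$ is nondecreasing, then $T+J_+-J_-\ge B$.*

**Proof.** Put $M=\pi P+\bar\pi Q$ and $\rho=\pi P/M$. The maximum $J$ is attained at $\pi\mu/m$, so the chain rule gives
$$T=ND(m\|M)+J-\ell(\rho).$$
Put $\xi=\pi\sqrt P+\bar\pi\sqrt Q$. The vector $\tau=\pi\sqrt P/\xi$ is nondecreasing, and direct substitution gives $2\ell(\tau)-\ell(\rho)=N\sum m_y\log(M_y/\xi_y^2)$. By Lemma 3,
$$
T+J_+-J_-\ \ge\ ND(m\|M)+2J_+-\ell(\rho)\ \ge\ N\sum m_y\log\frac{m_y}{\xi_y^2}\ \ge\ -N\log\sum_y\xi_y^2 .
$$
Finally, $\sum_y\xi_y^2=1-2\pi\bar\pi(1-A)$, because $A=\sum_y\sqrt{P_yQ_y}$. $\square$

**Lemma 5.** *If $P$ dominates $Q$, then $2T+J_+-J_-\ge B$.*

**Proof.** For nonnegative $u,u'$ that are positive on the supports of $\mu,\nu$ respectively, Jensen's inequality gives
$$
T\ge\sum_y(n_y\log u_y+n'_y\log u'_y)-N\log\big(\pi\mathbb E_Pu+\bar\pi\mathbb E_Qu'\big).
$$
First take $u=\sigma/\pi$ and $u'=(1-\sigma)/\bar\pi$, where $\sigma$ attains $J_-$. The argument of the last logarithm is $1+\mathbb E_P\sigma-\mathbb E_Q\sigma\le1$. Hence $T\ge J_-$.

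Next let $f>0$ be nondecreasing, and put $\tau=\pi f/(\pi f+\bar\pi)$. Take $u=\pi/\tau=\pi+\bar\pi/f$ and $u'=\bar\pi/(1-\tau)=\bar\pi+\pi f$. Then
$$
T+J_+\ge T+\ell(\tau)\ge-N\log\Big(\pi^2+\bar\pi^2+\pi\bar\pi\big(\mathbb E_Pf^{-1}+\mathbb E_Qf\big)\Big).
$$
Optimizing over $f$ gives $T+J_+\ge B$. Add the two conclusions. $\square$

Now sum Lemma 4 or Lemma 5 over the cohorts. If seller 1 does not win, the sum of $J_+-J_-$ is at most zero, so the sum of the $T$'s is at least $x$. Lemma 1 completes the proof of Theorem 2. $\square$

### A.3 Proof of Theorem 3

Assume the first assertion. If the better seller does not win, then $k\big(D(\mu\|P)+D(\nu\|Q)\big)\ge kr^*/2$, and Lemma 1 gives the rate. It remains to derive a contradiction from $\mu\succ\nu$ and $\nu\succ\mu$.

Define
$$
h(x)=(1+x)\log(1+x)-x,\qquad j(x)=h(x)+h(-x),\qquad w(x)=\tfrac32h(x)+\tfrac12h(-3x).
$$
For $0\le x\le1$ we have $h(x)\le x^2/2$, and
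$$
h(-x)=\sum_{i\ge2}\frac{x^i}{i(i-1)}\le\frac{x^2+x^3}2,\qquad x^2\le j(x)=\sum_{i\ge1}\frac{x^{2i}}{i(2i-1)}\le1.4x^2,\tag{4}
$$
where the last bound uses $j(1)=2\log2$. For $s\ge0$, define
$$
F_s(\psi)=\tfrac12\big(e^{s/2}+e^{-s/2}\cosh\psi\big)\ge1,\qquad v_s(\alpha,\psi)=2\alpha\psi-2\log F_s(\psi).
$$
Write $\mu=m(1+\alpha)$ and $\nu=m(1-\alpha)$, with $|\alpha_y|\le1$ and $\sum m_y\alpha_y=0$. In this proof, $J$ denotes $\sum m_yj(\alpha_y)$.

**Step 1: linearization.** Let $(P,Q)$ witness $\mu\succ\nu$. Put $s=r^*/2$, $\psi=\frac12\log(P/Q)$ and $M=e^s\sqrt{PQ}$. Then $M$ is a distribution, $P=Me^{\psi-s}$ and $Q=Me^{-\psi-s}$. Therefore
$$
D(\mu\|P)+D(\nu\|Q)=J+2D(m\|M)+2s-2\sum m_y\alpha_y\psi_y .
$$
The vector $e^{-s/2}MF_s(\psi)=M/2+(P+Q)/4$ is also a distribution. Hence $D(m\|M)\ge\sum m_y\log F_s(\psi_y)-s/2$. The displayed quantity is less than $s$. This gives the first inequality below, and $\nu\succ\mu$ gives the second:
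$$
J<\sum m_yv_s(\alpha_y,\psi_y),\qquad J<\sum m_yv_{s'}(-\alpha_y,\psi'_y).\tag{5}
$$
Here $s,s'\ge0$, and $\psi,\psi'$ are nondecreasing. From now on we use only these properties.

**Step 2: reduction to three levels.** Hold everything except $m$ fixed. The margins of both inequalities in (5) are linear in $m$. Maximize the first margin over $m\ge0$, subject to $\sum m_y=1$, $\sum m_y\alpha_y=0$, and the second margin being unchanged. There are three equality constraints, so some maximizer has at most three positive coordinates. Delete the other levels.

If every tail sum $\sum_{y\ge t}m_y\alpha_y$ were nonpositive, then $\sum m_y\alpha_y\psi_y\le0$ and the first inequality would fail. Likewise the tail sums cannot all be nonnegative. So there are exactly three levels, and $\alpha_1,\alpha_3$ are nonzero with the same sign. Replacing $\alpha$ by $-\alpha$ and exchanging the two inequalities if needed, we take both to be positive. Put
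$$
a=m_3\alpha_3,\quad b=m_1\alpha_1,\quad p=1-m_3,\quad q=1-m_1,\quad\beta=a/p,\quad\gamma=b/q .
$$
Then $m_2\alpha_2=-(a+b)$. Thus $m_1\ge b$, $m_2\ge a+b$ and $m_3\ge a$.

Reversing the levels and negating $\psi,\psi'$ exchanges the two inequalities in (5), and exchanges $\beta$ with $\gamma$. So we may assume $\gamma\le\beta$. Define
$$
J_+=m_3j(\alpha_3)+pj(\beta),\qquad J_-=m_1j(\alpha_1)+qj(\gamma).
$$
We will use the identities $m_3\alpha_3^2+p\beta^2=\alpha_3\beta$ and $m_1\alpha_1^2+q\gamma^2=\alpha_1\gamma$.

**Step 3: eliminating $s$ and $\psi$.** Replacing $(\alpha_1,\alpha_2)$ by $(-\beta,-\beta)$ raises $\sum m_y\alpha_y\psi_y$ by $(b+\beta m_1)(\psi_2-\psi_1)\ge0$. Hence
$$
J<m_1v_s(-\beta,\psi_1)+m_2v_s(-\beta,\psi_2)+m_3v_s(\alpha_3,\psi_3).\tag{6}
$$
Since $F_s(\psi)=\frac12e^{s/2}+\frac14e^{\psi-s/2}+\frac14e^{-\psi-s/2}$, every probability vector $u=(u_0,u_+,u_-)$ satisfies
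$$
\log F_s(\psi)\ge(2u_0-1)\tfrac s2+(u_+-u_-)\psi-D\big(u\,\big\|\,(\tfrac12,\tfrac14,\tfrac14)\big).
$$
Take $u=\big(\frac{1-\alpha^2}2,\frac{(1+\alpha)^2}4,\frac{(1-\alpha)^2}4\big)$. When $\beta\le\frac13$, take also $u=\big(\frac{1+\beta}2,\frac{1-3\beta}4,\frac{1+\beta}4\big)$. These choices give
$$
v_s(\alpha,\psi)\le2j(\alpha)+\alpha^2s,\qquad v_s(-\beta,\psi)\le w(\beta)-\beta s .
$$
In (6), use the first bound on level 3. On levels 1 and 2, average the two bounds with weight $\omega\in[0,1]$ on the second. The total coefficient of $s$ is $\beta\big(\alpha_3-\omega p(1+\beta)\big)$. It vanishes at
$$\omega=\frac{\alpha_3}{p(1+\beta)}=\frac{\alpha_3+\beta}{1+\beta}\le1,$$
and this choice yields $J<2J_++\alpha_3\big(w(\beta)-2j(\beta)\big)/(1+\beta)$.

By (4), $w(\beta)-2j(\beta)\le\beta^2(1+\frac{27}4\beta)$. Moreover $(1+\frac{27}4\beta)(1-\beta)\le\frac53(1+\beta)$, because $81\beta^2-49\beta+8$ has no real root. So for $\beta\le\frac13$, and symmetrically for $\gamma\le\frac13$,
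$$
J<2J_++X,\quad X=\frac{5\alpha_3\beta^2}{3(1-\beta)};\qquad J<2J_-+X',\quad X'=\frac{5\alpha_1\gamma^2}{3(1-\gamma)}.\tag{7}
$$
At $\omega=1$ the coefficient of $s$ is nonpositive. The symmetric version of that choice gives, for $\gamma\le\frac13$,
$$
J<2m_1j(\alpha_1)+qw(\gamma).\tag{8}
$$

**Step 4: the case $\beta\le\frac13$.** Let
$$G=J-J_+-J_-=m_2j\Big(\frac{a+b}{m_2}\Big)-pj\Big(\frac ap\Big)-qj\Big(\frac bq\Big).$$
Expand $j$ as in (4). Each power contributes a nonnegative amount, because $m_2\le p$ and $m_2\le q$. Put $c=\sqrt{m_1m_3/(pq)}$, so that $c\ge\sqrt{\beta\gamma}$ and $m_2=pq(1-c^2)$. Keeping only the quadratic term,
$$
G\ge\frac{2ab+a^2m_1/p+b^2m_3/q}{m_2}\ge\frac{2ab(1+c)}{m_2}=\frac{2\beta\gamma}{1-c}\ge\frac{2\beta\gamma}{1-z\beta},
$$
where $z=\sqrt{\gamma/\beta}\le1$.

Since $\gamma\le z\beta$, we have $X'\le\frac53z^2\beta\gamma/(1-z\beta)\le G$. The second inequality in (7) then gives $J_+<J_-$. By (4),
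$$\alpha_3\beta\le J_+<J_-\le1.4\,\alpha_1\gamma\le1.4\gamma.$$
Also $(1-z\beta)/(1-\beta)\le(3-z)/2$, because $\beta\le\frac13$. Hence
$$
X+X'\le\frac53\big(0.7(3-z)+z^2\big)\frac{\beta\gamma}{1-z\beta}\le\frac{4\beta\gamma}{1-z\beta}\le2G .
$$
Adding the two inequalities in (7) now gives $2J<2J$, a contradiction.

**Step 5: the case $\beta>\frac13$.** Here $3a>m_1+m_2\ge a+2b$, so $a>b$. Then $q\ge2a+b>3b$, so $\gamma<\frac13$. From (8) and $m_1j(\alpha_1)\le1.4b$,
$$
H:=\frac{m_2j(\alpha_2)+m_3j(\alpha_3)}q<1.4\gamma+w(\gamma).\tag{9}
$$

Suppose first that $\gamma\ge\frac14$. By Jensen's inequality, $H\ge j((2a+b)/q)\ge j(3\gamma)$. The function $j(3\gamma)-w(\gamma)$ vanishes at zero and has second derivative
$$\frac9{1+3\gamma}+\frac9{2(1-3\gamma)}-\frac3{2(1+\gamma)}>0.$$
Its value at $\frac14$ is $0.387\ldots>1.4/4$. So it exceeds $1.4\gamma$ on $[\frac14,\frac13)$, contradicting (9).

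Suppose now that $\gamma<\frac14$. By (4), $h(-x)/x^2$ is increasing, and $h(-\frac34)=0.403\ldots$. Hence $h(-3\gamma)\le6.5\gamma^2$ and $w(\gamma)\le4\gamma^2$. Put $t=m_2/q$ and $u=a/q$. From $3a>b+m_2$ we get
$$u+\gamma(1-t)\ge t\,\frac{1+\gamma}3+(1-t)\frac{4\gamma}3 .$$
Using $j(x)\ge x^2$ and the AM–GM inequality,
$$
H\ge\frac{(u+\gamma)^2}t+\frac{u^2}{1-t}=\gamma^2+\frac{\big(u+\gamma(1-t)\big)^2}{t(1-t)}\ge\gamma^2+\frac{16}9\gamma(1+\gamma).
$$
For $\gamma<\frac14$ this exceeds $1.4\gamma+4\gamma^2$, again contradicting (9). $\square$

### A.4 Proof of Theorem 1

By (3), the isotonic rule has efficiency at least $\frac14$ on $\mathcal S$ and at least $\frac12$ on $\mathcal L$. Put $L=K-1$.

**A cycle of distributions.** Fix a full-support distribution $p$, and vectors $d_1,\dots,d_L$ whose coordinates each sum to zero. Let $\bar d$ be their mean and $V=\sum_y\bar d_y^2/p_y$. For small $\delta>0$, put
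$$
Z_i=p+\delta\sum_{l\le i}(d_l-\bar d),\qquad Q^i=Z_{i-1}-\tfrac\delta2\bar d .
$$
Note that $Z_L=Z_0$. Suppose we can choose $P^i=Q^i+\delta d_i+O(\delta^2)$ with $(P^i,Q^i)\in\mathcal C$ and
$$
r^*(P^i,Q^i)\ge(1-o(1))\,\delta^2/4.\tag{10}
$$
Then $P^i=Z_i+\frac\delta2\bar d+O(\delta^2)$, so
$$D(Z_i\|P^i)+D(Z_{i-1}\|Q^i)=(V+o(1))\,\delta^2/4.$$
Also $r^*(P^i,Q^i)\to0$ as $\delta\to0$. If a rule has efficiency greater than $V$ on $\mathcal C$, Lemma 2 shows that $Z_i$ beats $Z_{i-1}$ for every $i$, once $\delta$ is small.

Draw one independent record from each of $Z_1,\dots,Z_L$. With probability tending to one, each record wins against its cyclic predecessor. This is impossible for a reputation score. When $L=2$, it is impossible for any comparison rule. In these cases the efficiency is at most $V$.

To verify (10), let $R_i=\bar p_{i+1}$. Suppose the upper tails of $P^i$ and $Q^i$ above level $i$ differ by $x>0$. Restricting (2) to functions with a single step there gives
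$$r^*\ge(1-o(1))\frac{x^2}{4R_i(1-R_i)}.$$

**The class $\mathcal S$.** Let $e_y$ be the unit vectors. Take $d_i=(e_{i+1}-e_i)/2$ and $P^i=Q^i+\delta d_i+\delta^2(e_K-e_1)$. The pair lies in $\mathcal S$ and $x\sim\delta/2$, so (10) holds. Here $V=(1/p_1+1/p_K)/(4L^2)$, which tends to $1/L^2$ as $p_1,p_K\to\frac12$.

**The class $\mathcal L$.** Let $u_i(y)=(\mathbf 1\{y>i\}-R_i)/\sqrt{R_i(1-R_i)}$. Take $d_i=pu_i$ and $P^i\propto Q^ie^{\delta u_i}$. The pair lies in $\mathcal L$ and $x\sim\delta\sqrt{R_i(1-R_i)}$, so (10) holds. Here $V=\operatorname{Var}_p(\sum_iu_i)/L^2$. Each $u_i$ has variance one, and for $i<l$,
$$\operatorname{Cov}_p(u_i,u_l)=\sqrt{\frac{R_l(1-R_i)}{R_i(1-R_l)}}.$$
Taking $p_y\propto\eta^y$ and $\eta\to0$ gives $V\to1/L$.

This proves the upper bounds in the second row, and those in the third row for $K=3$. For larger $K$, take the three-level construction and split the middle level of every distribution into $K-2$ equal parts. This preserves the classes, the divergences and (10). The third row follows.

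**A score with efficiency at least $1/(2L^2)$.** Score a record with empirical distribution $\mu$ by $\sum_{y=2}^K\theta_y(\mu)$, where $\theta_y(\mu)=\arcsin\sqrt{\bar\mu_y}$. Merging levels cannot increase divergence, so
$$
D(\mu\|P)\ge-2\log\cos\big(\theta_y(\mu)-\theta_y(P)\big)\ge\big(\theta_y(\mu)-\theta_y(P)\big)^2 .
$$
Put $\Delta_y=\theta_y(P)-\theta_y(Q)\ge0$ and $\Delta=\sum_y\Delta_y$. If the better seller does not win, then $\Delta\le L\big(\sqrt{D(\mu\|P)}+\sqrt{D(\nu\|Q)}\big)$. Lemma 1 gives $r\ge\Delta^2/(2L^2)$.

We claim that $2(1-A)\le\Delta^2$. Let $\Phi(f)=\mathbb E_P(1-1/f)+\mathbb E_Q(1-f)$. Suppose first that $f\ge1$ is nondecreasing, and put $f_0=1$ and $t_y=f_y/f_{y-1}$. Summation by parts gives
$$
\Phi(f)=\sum_y\Big(\frac{1-1/t_y}{f_{y-1}}\bar P_y-f_{y-1}(t_y-1)\bar Q_y\Big)\le\sum_y\Big(\sqrt{\bar P_y}-\sqrt{\bar Q_y}\Big)^2,
$$
using $f_{y-1}\ge1$ and AM–GM. For $f\le1$, reversing the levels gives the same bound with lower tails. In general $\Phi(f)=\Phi(\max(f,1))+\Phi(\min(f,1))$. Therefore
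$$2(1-A)\le\sum_y2(1-\cos\Delta_y)\le\Delta^2.$$
It follows that $r\ge(1-e^{-r^*/2})/L^2$, which gives the stated efficiency.

**Fixed averages.** A constant $\phi$ has rate zero. Otherwise $\phi(1)<\phi(K-1)$ or $\phi(2)<\phi(K)$. By symmetry under reversal of the levels, assume the former.

Let $P$ and $Q$ put masses $2\varepsilon$ and $\varepsilon$ on level $K$, and spread the rest evenly. Then $(P,Q)\in\mathcal L$, and $r^*$ is of order $\varepsilon$. Moving $O(\varepsilon)$ of the mass of $Q$ from level $1$ to level $K-1$ produces a distribution $\nu$ with a higher mean score than $P$. Thus $P$ does not beat $\nu$, and Lemma 2 gives $r\le D(\nu\|Q)=O(\varepsilon^2)$. The efficiency is zero on $\mathcal L$, and hence on $\mathcal S$. $\square$

### A.5 Proof of Proposition 4

Put $\pi=g/(g+g')$. By Theorem 2, the rate is at least $2(g+g')\pi\bar\pi(1-A)$ on $\mathcal L$, and half of this on $\mathcal S$.

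The objective in (1) is unchanged by shifting $\psi$. So we may assume that both expectations equal some $\lambda$, and the objective is then $-(g+g')\log\lambda$. If $g\ge g'$, take $f=e^{\psi/g}$. Then $1-\mathbb E_Pf^{-1}=1-\lambda$. Bernoulli's inequality $f^{g/g'}\ge1+(g/g')(f-1)$ gives $1-\mathbb E_Qf\ge(g'/g)(1-\lambda)$. The case $g<g'$ is symmetric, with $f=e^{\psi/g'}$. In both cases
$$2\max(\pi,\bar\pi)(1-A)\ge1-\lambda.$$
Optimizing over $\psi$ proves the guarantees.

For sharpness, let $g\le g'$ and $K=3$. Larger $K$ follows by splitting the middle level. Take
$$
\mu=(0,1,0),\qquad\nu=(\bar\pi\varepsilon,\,1-2\bar\pi\varepsilon,\,\bar\pi\varepsilon),\qquad Q=(\varepsilon,\,1-\varepsilon-\bar\pi^2\varepsilon,\,\bar\pi^2\varepsilon),
$$
and $P\propto(\varepsilon Q_1,Q_2,Q_3)$. Then $(P,Q)\in\mathcal L$, and
$$
gD(\mu\|P)+g'D(\nu\|Q)=(g\bar\pi^2+g'\pi^2)\varepsilon+o(\varepsilon)=\pi g'\varepsilon+o(\varepsilon).
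$$
Taking $\psi=(-t,0,0)$ in (1), with $\varepsilon\to0$ and then $t\to\infty$, shows that $r^*\ge(1-o(1))g'\varepsilon$. Also $r^*\le-g\log P_2-g'\log Q_2\to0$.

If a rule had efficiency greater than $\pi$, then by Lemma 2, $\mu$ would beat $\nu$ for small $\varepsilon$. Reversing the levels of $P$ and $Q$ makes seller 2 the better seller and leaves $\mu$ and $\nu$ unchanged. So $\nu$ would also beat $\mu$, a contradiction. $\square$
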